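\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The number variance of sparse non-Hermitian random matrices can be quadratic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the variance of the number of eigenvalues in a domain for $N\times N$ adjacency matrices of Erd\H{o}s--R\'enyi graphs with mean connectivity $c$ and i.i.d.\ real asymmetric couplings. Replica theory predicts a variance linear in $N$. For every $c>1$, every disk centered at the origin and every coupling density, we construct for each large $N$ an $L^1$-small perturbation of the density that makes the variance of order $N^2$, the largest possible. For any prescribed $\omega_N\to\infty$, a single $N$-independent perturbation makes it exceed $N^2/\omega_N$ for infinitely many $N$. The cause is one rare edge that moves extensively many eigenvalues across the contour. The condition $c>1$ is sharp: for all couplings and domains, the variance is $O(N)$ if $c<1$ and $O(N^{4/3})$ if $c=1$. The exponent $4/3$ is attained, with centered Gaussian couplings, by the number of eigenvalues with strictly positive real part.
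\end{abstract}

\maketitle

\paragraph{Introduction.}
The fluctuations of the number $\cN_A(D)$ of eigenvalues of a random matrix $A$ in a domain $D$ are a classical measure of spectral rigidity \cite{Mehta}. For $N$ independent points the variance is of order $N$, and level repulsion usually makes it smaller. For disks in the bulk of the real Ginibre ensemble it is of order $\sqrt N$ \cite{ByunLee}. For dense matrices with i.i.d.\ entries, under moment and regularity assumptions, it is smaller than $N$ by a power \cite{CEK}; see also \cite{Perimeter}.

Sparse matrices are less rigid. For random graphs with symmetric couplings, replica calculations give a linear variance \cite{MetzStariolo,MetzPC}. A linear upper bound is elementary there. By interlacing, resampling one pair of entries changes the count in an interval by at most two. The Efron--Stein inequality then bounds the variance by $2cN$ on Erd\H{o}s--R\'enyi graphs, whatever the coupling distribution.

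Ramos S\'anchez, Guzm\'an-Gonz\'alez, P\'erez Castillo and Metz \cite{Source} extended the replica approach to asymmetric couplings. They write the variance as $N\kappa_2$, with a formula for $\kappa_2$ for a general contour and coupling distribution, and they test it numerically on disks with Gaussian couplings. They also propose the index as a further application. Interlacing is not available for these matrices, so it is natural to ask how far the linear law extends.

Here we show that, above the percolation threshold, the trivial bound $N^2/4$ has the best order that holds for all coupling densities. This is so for a fixed centered disk and for densities arbitrarily close in $L^1$ to the Gaussian. We also find the worst-case order at the threshold. We know of no earlier superlinear lower bound for this ensemble. The lemmas and Theorem~\ref{t3} are proved in the Supplemental Information that follows the Conclusions.

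\paragraph{The ensemble and the main results.}
As in \cite{Source}, let $A_{ij}=c_{ij}J_{ij}$. The variables $c_{ij}=c_{ji}\in\{0,1\}$, $i<j$, are independent with mean $c/N$, and $c_{ii}=0$. The real couplings $J_{ij}$, one for each ordered pair, are i.i.d.\ with law $p$ and independent of the graph. Eigenvalues are counted with algebraic multiplicity. We write $\langle\cdots\rangle$ for averages, $V_N(p,D)=\Var\cN_A(D)$, and $D_R=\{|z|<R\}$. All densities are probability densities.

\begin{theorem}\label{t1}
Let $c>1$ and let $q>0$ be small enough, depending on $c$. There are $\kappa>0$ and $N_0$, depending only on $c$ and $q$, with the following property. For every density $p_0$, every $R>0$ and every $N\ge N_0$, there is a density $r$ on $[-2R,2R]$, depending on $N$, such that
\[
V_N\big((1-q)p_0+qr,\,D_R\big)\ge\kappa N^2 .
\]
\end{theorem}

\begin{theorem}\label{t2}
Fix $c>1$, $R>0$, $q\in(0,1]$, a density $p_0$ and a positive sequence $\omega_N\to\infty$. In the space of densities on $[-2R,2R]$ with the $L^1$ metric, those $r$ for which
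\[
V_N\big((1-q)p_0+qr,\,D_R\big)>N^2/\omega_N\quad\text{for infinitely many }N
\]
form a dense $G_\delta$ set.
\end{theorem}

Taking $\omega_N=\ln N$, for example, gives fixed coupling densities for which $V_N/N$ is unbounded, so that no finite $\kappa_2$ describes the variance.

\begin{theorem}\label{t3}
(i) For every law $p$ and Borel set $D$, we have $V_N(p,D)\le N/(1-c)$ if $c<1$, and $V_N(p,D)\le CN^{4/3}$ if $c=1$, with $C$ an absolute constant.

(ii) If $c=1$, $p$ is a centered Gaussian density and $D=\{\operatorname{Re}z>0\}$, then $V_N(p,D)\ge\kappa N^{4/3}$ for some $\kappa>0$ and all large $N$.
\end{theorem}

\paragraph{The auxiliary ensemble.}
By scaling we take $R=1$. Let $s,\eps>0$ be small parameters. Each coupling is independently \emph{ordinary} with probability $1-q$, and is then drawn from $p_0$. Otherwise it is \emph{special}, and it takes one of the four equally likely forms
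\begin{equation}\label{special}
1,\qquad -1,\qquad \eps,\qquad 1+4s^2t .
\end{equation}
Each coupling of the last type has its own independent $t$, uniform on $[1,2]$. The graph, the types, the ordinary values and the $t$'s do not depend on $s$ or $\eps$.

A vertex is \emph{ordinary} if all couplings on its edges, in both directions, are ordinary. It is \emph{clean} if it and all its neighbors are ordinary. An edge is \emph{free} if both its ends are ordinary.

A \emph{probe} is a path of five vertices whose successive edges carry the coupling pairs
\[
(1,1),\quad(1,1),\quad(1,-1),\quad(1,1+4s^2t),
\]
and which meets exactly one other edge. That edge has couplings $(1,\eps)$ and joins the middle vertex to an outside vertex $v$, the \emph{anchor}. The probe is \emph{linked} to a vertex $u$ if, in the graph with the probe deleted, a path of clean vertices joins $u$ to $v$.

\begin{lemma}\label{l1}
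Let $c>1$, let $q$ be small enough, and let $u,d$ be independent uniform vertices. There is $\alpha=\alpha(c,q)>0$ such that, for large $N$, the following event $\cE$ has probability at least $\alpha$: there are at most $cN$ edges; the non-free edges form a forest; $d$ lies on an isolated edge with couplings $(1,1)$; and $u$ is clean and linked to at least $\alpha N$ probes.
\end{lemma}

From now on $N$ is fixed. We will choose first $\eps$, then a width $\tau$, and finally $s$.

\paragraph{The effective problem near the contour.}
Given a real rational function $g$ of $z$, $s^2$ and $\eps$, put $z=1+s\zeta$ and expand in powers of $s$. We call $g$ \emph{regular} if no negative power occurs, and then write $\hat g(\zeta)$ for the coefficient of $s^0$. The expansion is invariant under $(s,\zeta)\to(-s,-\zeta)$. Hence
\begin{equation}\label{parity}
\hat g\ \text{is even, and therefore real on the imaginary axis.}
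\end{equation}
The same holds around $z=-1$. The imaginary $\zeta$-axis is the tangent to the unit circle. Thus the effective problem has a reflection symmetry that can hold eigenvalues on the tangent, much as $\mathcal{PT}$ symmetry holds them on the real axis \cite{Bender}.

The probes supply such eigenvalues. The resolvent $g$ of a detached probe at its middle vertex satisfies
\begin{equation}\label{probe}
\frac1g=z-\frac{z}{z^2-1}+\frac{z}{z^2-1-4s^2t},
\qquad\text{so}\qquad \hat g=\frac{\zeta^2}{\zeta^2+t}.
\end{equation}
The next lemma says that the poles $\pm i\sqrt t$ stay on the axis after attachment, and that the single vertex $u$ sees those of all linked probes. Let $G=(z-A)^{-1}$.

\begin{lemma}\label{l2}
Almost surely on $\cE$, for all sufficiently small $\eps>0$, the function $G_{uu}$ is regular and $\hat G_{uu}$ has at least $2\alpha N$ distinct nonzero imaginary poles.
\end{lemma}

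Property \eqref{parity} holds because every coupling in \eqref{special} is even in $s$. One coupling that is odd in $s$ destroys it. On $\cE$, let $A'$ be $A$ with the extra edge
\begin{equation}\label{trigger}
A'_{ud}=hs,\qquad A'_{du}=1,
\end{equation}
where $h$ is independent and uniform on $[1,2]$. Let $X$ count the eigenvalues in the annulus $1-\tau s\le|z|<1+\tau s$.

\begin{lemma}\label{l3}
Fix $\eps>0$. Almost surely on $\cE$, for every sufficiently small $\tau>0$ and then all sufficiently small $s>0$, the difference $X(A)-X(A')$ is at least the number of distinct nonzero imaginary poles of $\hat G_{uu}$.
\end{lemma}

\paragraph{The lower bounds on the variance.}
We now prove Theorem~\ref{t1}. By the three lemmas we can fix $\eps<1$ and then $\tau<1$ so that, for all small $s$, the event
\[
\cE'=\cE\cap\{X(A)-X(A')\ge2\alpha N\}
\]
has probability at least $\alpha/2$. Let $r_0$ be the law of a special coupling and $r_1$ the law of $hs$. Put
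\[
r=(1-1/N)\,r_0+r_1/N,\qquad p=(1-q)p_0+qr .
\]

Consider the ensemble with law $p$, recording the type of each coupling. An auxiliary sample with at most $cN$ edges has likelihood under $p$ at least $(1-1/N)^{2cN}\ge e^{-4c}$ times its auxiliary likelihood. Adding the edge \eqref{trigger} multiplies the likelihood under $p$ by at least $(c/N)(q/N)(q/8)$. The choice of $(u,d)$ has probability $N^{-2}$, and $A'$ with its types determines $(A,u,d)$.

Set $\beta=e^{-4c}\min(1,cq^2/8)$. The law of the ensemble therefore dominates both $\beta$ times the law of $A$ and $\beta$ times the law of $A'$, each restricted to $\cE'$. If $\bar X$ is the mean of $X$ under $p$, then
\begin{equation}
2\Var_pX\ge\beta\Big\langle\big[(X(A)-\bar X)^2+(X(A')-\bar X)^2\big]\mathbf 1_{\cE'}\Big\rangle\ge\beta\alpha^3N^2 .
\end{equation}
Since $X$ is the difference of the counts in $D_{1+\tau s}$ and $D_{1-\tau s}$, one of these counts has variance at least $\beta\alpha^3N^2/8$.

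It remains to remove the atoms of $r$ and restore the radius. The count in an open disk is left-continuous in the radius, and only countably many circles carry an eigenvalue with positive probability. At an arbitrarily small loss we may thus use a radius $R'$, with $|R'-1|\le2s$, whose circle almost surely carries none. The count is then almost surely continuous in the entries. Convolving $r$ with a narrow density therefore also costs arbitrarily little.

Now divide all couplings by $R'$. This dilates $p_0$, and the dilated density tends to $p_0$ in $L^1$ as $s\to0$. At fixed $N$, the variance is Lipschitz in the coupling law for total variation, because the count is bounded. For small $s$ we may therefore replace the dilated density by $p_0$. Theorem~\ref{t1} follows with $\kappa=\beta\alpha^3/16$.

To prove Theorem~\ref{t2}, let $U_M$ be the set of $r$ for which its inequality holds for some $N\ge M$. This set is open, by the continuity just used. Given any $r$ and a small $q'<q$, apply Theorem~\ref{t1} with weight $q'$ and base density
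\[
\frac{(1-q)p_0+(q-q')r}{1-q'} ,
\]
taking $N\ge\max(M,N_0)$ with $\kappa\omega_N>1$. We obtain $\tilde r$ such that $(1-q'/q)r+(q'/q)\tilde r$ belongs to $U_M$. This density is within $2q'/q$ of $r$, so $U_M$ is dense. By Baire's theorem, $\bigcap_MU_M$ is a dense $G_\delta$.

\paragraph{The critical graph.}
At $c=1$ a similar effect needs no tuning. The spectrum of a tree is symmetric about the imaginary axis, and many eigenvalues can lie exactly on it. This has been observed for chains with random signs \cite{Amir}, and for antagonistic trees all eigenvalues are imaginary \cite{Valigi}. We prove that a uniform tree with Gaussian couplings has, on average, extensively many nonzero imaginary eigenvalues, and that one odd cycle removes all of them from the axis. Components of size $N^{2/3}$ are trees, or contain a single odd cycle, with comparable probabilities. The index, defined with a strict inequality, therefore fluctuates on the scale $N^{2/3}$.

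\paragraph{Conclusions.}
With symmetric couplings, sparsity alone forces the number variance to be at most linear. With asymmetric couplings, the worst case over coupling laws and domains is at most linear for $c<1$, of order $N^{4/3}$ for $c=1$, and of order $N^2$ for $c>1$. For $c>1$, no proof of the linear law for disks can rest only on the existence of a coupling density and on bounds for its moments or support.

The perturbations we construct have very narrow peaks. We do not decide the variance for disks with exactly Gaussian couplings, where the numerical results of \cite{Source} support the linear law. Nor do we refute the formula of \cite{Source} for the limiting cumulant generating function, which does not register fluctuations of size $o(N)$. Whether a bounded density is enough for a linear variance in disks remains open.

\section*{Supplemental Information}

\paragraph{Proof of Lemma~\ref{l1}.}
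Call an edge special if it carries a special coupling. On a cycle of $\ell$ non-free edges, at least $\ell/2$ vertices are not ordinary, so at least $\ell/4$ special edges meet the cycle. Given that the cycle is present, the number of special edges meeting it is a sum of independent indicators with mean at most $2(1+c)q\ell$. By the Chernoff bound, the expected number of such cycles is at most
\[
\sum_{\ell\ge3}c^\ell\,[8e(1+c)q]^{\ell/4},
\]
which is below $1/2$ for small $q$.

Reveal the special edges, and then all other edges meeting their endpoints. This reveals exactly the non-free edges. Pairs of ordinary vertices are still joined independently, with probability at least $c(1-q)^2/N$.

The fraction of vertices with a given typed neighborhood of fixed radius converges in probability to its probability in the Poisson branching tree \cite{Hofstad}. With probability tending to one, there are thus at most $cN$ edges, a fraction $1-O(q)$ of clean vertices, and order $N$ isolated edges with couplings $(1,1)$. There are also order $N$ components of the non-free graph that consist of a probe, its anchor $v$, and one ordinary vertex $v'$ adjacent to $v$.

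For small $q$ the graph on the clean vertices is supercritical. With probability tending to one it has a component $\mathcal C$ of order $N$ \cite{Hofstad}. Each $v'$ is adjacent to $\mathcal C$ independently, with probability bounded below. Deleting a probe makes its $v$ and $v'$ clean. Hence, with probability tending to one, order $N$ probes are linked to every vertex of $\mathcal C$. Finally, $u\in\mathcal C$ and $d$ lies on an isolated $(1,1)$ edge with probability bounded below. $\square$

\paragraph{Rescaling a row.}
In this paragraph and the next three we condition on the graph and the types. Let $f=\det(z-A)$, and let $f^{(u)}$ be the same determinant with vertex $u$ deleted. Multiplying row $u$ of $A$ by $\rho$ turns $f$ into
\begin{equation}\label{frho}
f_\rho=\rho f+(1-\rho)zf^{(u)} .
\end{equation}
If $u$ is ordinary, the couplings in its row have a joint density. By polar coordinates, a property that holds for all but finitely many $\rho>0$, whatever the starting row, holds almost surely at $\rho=1$. (For an isolated vertex, $f_\rho$ does not depend on $\rho$.) This is an algebraic form of the averaging in Wegner's estimate \cite{Wegner}.

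Put $z=\pm1+s\zeta$. Let $s^m\eps^k$ be the lexicographically first monomial of $zf^{(u)}$ whose coefficient, a polynomial in $\zeta$, is nonzero. Its coefficient in $f_\rho$ is affine in $\rho$ and nonzero at $\rho=0$. So this monomial almost surely occurs in $f$. Since $G_{uu}=f^{(u)}/f$, for ordinary $u$ we have almost surely that
\begin{equation}\label{reg}
G_{uu}\ \text{is regular at }\pm1,\ \text{and }\hat G_{uu}\text{ has no negative power of }\eps .
\end{equation}
The argument applies to any subgraph selected from the graph and the types. It also gives regularity when $\eps$ is a fixed number.

\paragraph{Propagation along clean paths.}
Treat $\eps$ as an indeterminate, and suppose that the non-free edges form a forest. We claim that, almost surely, $G_{uv}$ is regular for all ordinary $u,v$, and that $\hat G_{uv}\not\equiv0$ if a path of clean vertices joins $u$ to $v$.

Write $A=A^0+B$, where $B$ contains the free edges. Let $\Gamma$ be the restriction of $(z-A^0)^{-1}$ to the ordinary vertices, and let $f_0=\det(z-A^0)$. By \eqref{reg}, the diagonal entries of $\Gamma$ are regular. For $u\ne v$, so is
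\[
\Gamma_{uu}\Gamma_{vv}-\Gamma_{uv}\Gamma_{vu}=\frac{f_0^{(u,v)}}{f_0^{(u)}}\,\frac{f_0^{(u)}}{f_0}.
\]
Hence $\Gamma_{uv}\Gamma_{vu}$ is regular. On a forest, either both factors vanish, or their ratio is the ratio of the products of the couplings along the path from $u$ to $v$ in the two directions. That ratio is finite and nonzero at $s=0$. Thus $\Gamma_{uv}$ is regular.

On the ordinary vertices $G=(I-\Gamma B)^{-1}\Gamma$, and $\Gamma$ is independent of $B$. The polynomial $\det(I-\hat\Gamma B)$ in the free couplings equals $1$ at $B=0$, so it is almost surely nonzero. Therefore $G$ is regular on these vertices and $\hat G=(I-\hat\Gamma B)^{-1}\hat\Gamma$.

Clean vertices are isolated in $A^0$, so $\hat\Gamma$ acts on them as the identity. If $B$ equals $1$ along a directed simple path of clean vertices from $u$ to $v$, and $0$ elsewhere, then $\hat G_{uv}=1$. Hence $\hat G_{uv}$ is a nonzero rational function of $B$, which proves the claim.

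\paragraph{Proof of Lemma~\ref{l2}.}
Take a probe linked to $u$, with anchor $v$ and parameter $t$. Let $H$ be the resolvent with this probe deleted. It is independent of $t$, and the previous claim applies to it. Put $y=-\zeta^2$. The Schur complement formula and \eqref{probe} give
\begin{equation}\label{schur}
\hat G_{uu}=\hat H_{uu}-\frac{\eps y\,\hat H_{uv}\hat H_{vu}}{t-y+\eps y\hat H_{vv}} .
\end{equation}
By \eqref{parity}, these four entries of $\hat H$ are real rational functions of $(y,\eps)$, and by the claim they are nonzero. For all but finitely many $t$, each is a power of $\eps$ times a function that is analytic and nonzero at $(y,\eps)=(t,0)$. By \eqref{reg}, the power is nonnegative for $\hat H_{vv}$.

The implicit function theorem now gives a real zero $y(\eps)$ of the denominator in \eqref{schur}, with $y(\eps)\to t$ as $\eps\to0$. For small $\eps>0$, the numerator is nonzero there and $\hat H_{uu}$ is finite. So $\pm i\sqrt{y(\eps)}$ are poles of $\hat G_{uu}$. Different probes almost surely have different $t$, and hence different poles for small $\eps$. Finally, fixing the value of $\eps$ commutes with taking the coefficient of $s^0$, except for finitely many values. $\square$

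\paragraph{Proof of Lemma~\ref{l3}.}
Here let $f$ be the characteristic polynomial of $A$ with the two-vertex component of $d$ removed. The characteristic polynomials of $A$ and $A'$ are
\[
(z^2-1)f\qquad\text{and}\qquad F=(z^2-1)f-hs\,zf^{(u)} .
\]
We treat separately the \emph{near} region $|z^2-1|<Ls$ and its complement, the \emph{far} region. The constant $L$ is large and does not depend on $s$.

\emph{Near region.} Put $z=\pm1+s\zeta$. By \eqref{reg} we can write $f=s^m(P+O(s))$ and $f^{(u)}=s^m(Q+O(s))$, with polynomials $P\not\equiv0$ and $Q$ in $\zeta$. Here $Q/P=\hat G_{uu}$, taken at $\pm1$. After division by $\pm s^{m+1}$, the two characteristic polynomials converge to
\[
2\zeta P\qquad\text{and}\qquad(2\zeta-h\hat G_{uu})P .
\]
By \eqref{parity}, the factor $2\zeta-h\hat G_{uu}$ has no nonzero imaginary zero, and it vanishes at most to first order at $0$. Each of its poles cancels a zero of $P$. So the number of imaginary zeros drops, from the first polynomial to the second, by at least the number of nonzero imaginary poles of $\hat G_{uu}$.

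Take $L/2$ larger than the moduli of all zeros of these polynomials. We have $(|z|-1)/s\to\pm\operatorname{Re}\zeta$. By Hurwitz's theorem, for small $\tau$ and then small $s$, the near eigenvalues in the annulus are counted exactly by the imaginary zeros. This gives the required drop near $+1$ and no increase near $-1$. It remains to exclude an increase in the far region.

\emph{Branches.} We first parametrize the roots of \eqref{frho}, by the classical argument of Jung. The square-free part of $(z^2-1)f_\rho(z)$, as a polynomial in $(z,\rho,s)$, can be taken monic in $z$. Its discriminant is $s^a\Delta(\rho,s)$ with $\Delta(\cdot,0)\not\equiv0$. By row rescaling, $\Delta(1,0)\ne0$ almost surely.

Over a small bidisk around $(1,0)$ with $\{s=0\}$ removed, the roots then form a finite covering. After a substitution $s=\sigma^n$ they are single-valued and bounded, so they extend holomorphically to $\sigma=0$. Their differences divide the discriminant, so each is a power of $\sigma$ times a nonvanishing function. Since $\pm1$ are among the roots, we obtain
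\[
f_\rho(z)=\prod_k\big(z-z_k(\rho,\sigma)\big),
\]
where each $z_k^2-1$ is either identically zero or equal to $\sigma^{j_k}b_k(\rho,\sigma)$. The functions $b_k$ are holomorphic and nonvanishing on a neighborhood of $\{|\rho-1|\le\delta,\ |\sigma|\le\delta\}$, for some $\delta>0$.

\emph{Far region.} By \eqref{frho},
\[
F(z)=(z^2-1-hs)\,f_{\rho(z)}(z),\qquad\rho(z)=1+\frac{hs}{z^2-1-hs}.
\]
For large $L$ we have $|\rho(z)-1|<\delta$ in the far region. Every zero of $F$ there is thus a zero of a factor $z-z_k(\rho(z),\sigma)$. Only branches with $j=j_k<n$ can contribute, because the others satisfy $|z_k^2-1|\le Cs<Ls$.

At a zero of such a factor, $\rho=\rho(z)$ is a fixed point of
\[
\rho\mapsto1+\frac{h\sigma^{n-j}}{b_k(\rho,\sigma)-h\sigma^{n-j}} .
\]
For small $\sigma$ this map is a contraction of $|\rho-1|\le\delta$, so the factor has at most one zero. The zero is simple, since the derivative of $z_k(\rho(z),\sigma)$ there equals the derivative of the contraction. It satisfies
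\[
z^2-z_k(1,\sigma)^2=\sigma^j\big[b_k(\rho,\sigma)-b_k(1,\sigma)\big]=hs\,\frac{\partial_\rho b_k}{b_k}(1,0)+o(s).
\]

If $|z_k(1,0)|\ne1$, this zero is outside the annulus for small $s$. Otherwise $|z|-|z_k(1,\sigma)|=hs\phi_k+o(s)$, with $\phi_k$ real and independent of $h$. By analyticity, the limit
\[
\theta_k=\lim_{\sigma\downarrow0}\frac{|z_k(1,\sigma)|-1}{s}
\]
exists in $[-\infty,\infty]$. For small $\tau$ and then small $s$, the zero lies in the annulus only if $\theta_k+h\phi_k=0$. Since $h$ is independent and has a density, this almost surely forces $\theta_k=0$. In that case the far eigenvalue $z_k(1,\sigma)$ of $A$ lies in the annulus too. Hence the far count does not increase. $\square$

\paragraph{Proof of Theorem~\ref{t3}(i).}
The count is a sum $\sum_KY(K)$ over the components $K$ of the graph, with $0\le Y(K)\le|K|$. Its mean on $n$ vertices, with the same edge probability $c/N$, is
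\[
m(n)=\sum_j\binom nj(1-c/N)^{j(n-j)}y_j ,
\]
where the $y_j\ge0$ do not depend on $n$. We have $\binom{N-k}j\le\binom Nj(1-k/N)^j$, and $1-k/N\le(1-c/N)^k$ for $c\le1$. Hence $m(N-k)\le m(N)$. Conditioning on one component gives
\[
\langle\cN_A^2\rangle=\Big\langle\sum_KY(K)\big[Y(K)+m(N-|K|)\big]\Big\rangle\le N\langle|K_1|\rangle+m(N)^2,
\]
where $K_1$ is the component of vertex $1$. Thus $V_N\le N\langle|K_1|\rangle$.

Comparison with a branching process gives $\langle|K_1|\rangle\le1/(1-c)$ for $c<1$, and $\mathrm{Prob}(|K_1|\ge k)\le C/\sqrt k$ for $c=1$. For $c=1$, $N>1000$ and $x>8$, Nachmias and Peres \cite{NP} proved
\[
\mathrm{Prob}\big(|K_1|>xN^{2/3}\big)\le4N^{-1/3}e^{-x^2(x-4)/32}.
\]
These two tail bounds give $\langle|K_1|\rangle=O(N^{1/3})$. $\square$

\paragraph{Proof of Theorem~\ref{t3}(ii).}
We may take couplings of unit variance. Below, $a$ and $C$ are positive constants that may change from line to line. For an edge $e=ij$, put $w_e=A_{ij}A_{ji}$. Let $T$ be a uniform labeled tree on $k$ vertices, with $k$ large.

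\emph{Step 1. With probability at least $a$, the tree $T$ has at least $ak$ nonzero imaginary eigenvalues.} Changing the sign of every $w_e$ preserves the law and multiplies the spectrum by $i$. Since there are only $k$ eigenvalues, it suffices to show that the mean number in a real interval $I=[x_0,x_0+1]$ is at least $ak$. Here $x_0$ is a large constant.

Condition on a vertex $l$ being a leaf attached to $o$. Then $T-l$ is a uniform tree, which we root at $o$. For $j\ne o$, let $w_j$ belong to the edge from $j$ to its parent, and let $g_j(x)$ be the resolvent at $j$ of the subtree rooted at $j$. We discard the finitely many $x$ that are eigenvalues of these subtrees. Put
\[
\Sigma=\sum_{j\text{ child of }o}w_jg_j,\qquad m_v=\prod_{j\in(o,v]}w_jg_j^2,\qquad\Theta(x)=x(x-\Sigma),
\]
where $(o,v]$ is the path from $o$ to $v$ without $o$. Differentiating the recursion $1/g_i=x-\sum_{j\text{ child of }i}w_jg_j$ gives
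\[
\Theta'=x-\Sigma+x\Big(1+\sum_{v\ne o,l}m_v\Big).
\]

If $w_{ol}=\Theta(x)$, then $x$ is an eigenvalue of $T$. Its left and right eigenvectors are unique up to scale. Their entrywise product can be normalized to $1$ at $o$, and it then equals $1-\Sigma/x$ at $l$ and $m_v$ elsewhere. Call $x$ \emph{good} if $|\Sigma|\le1$ and $\sum_{v\ne o,l}|m_v|\le1/2$. At a good solution, $o$ and $l$ carry the two largest products in modulus. So an eigenvalue is a good solution for at most one leaf.

At good points of $I$ we have $\Theta'\ge1$, and $\Theta$ lies in a fixed compact subset of $(0,\infty)$. The density of $w_{ol}$ is bounded below on this set, and $w_{ol}$ is independent of $T-l$. By a change of variables, the mean number of good solutions is at least $a\int_I\mathrm{Prob}(x\text{ is good})\,dx$.

We bound this probability by the fractional moment method \cite{AM}. Given everything except the couplings $A_{ij}$ to the children $j$ of $i$, we have $1/g_i=x-\lambda\xi$, with $\xi$ standard normal and $\lambda\ge0$. The density of $\lambda\xi$ on $[x/2,3x/2]$ is at most $C/x$ for all $\lambda$. Hence the conditional mean of $|g_i|^{1/2}$ is at most $Cx^{-1/2}$.

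By the Cauchy--Schwarz inequality, averaging $|g_i|^{1/4}|w_j|^{1/8}$ over the edges from $i$ to its children gives at most $Cx^{-1/4}$, for each child $j$. Integrating from the root downwards, we find for $v$ at depth $n$ that
\[
\langle|m_v|^{1/8}\rangle\le C(Cx^{-1/4})^n .
\]
A given path with $n$ edges lies in $(n+1)k^{k-n-2}$ labeled trees. Therefore two given vertices of a uniform tree on $k$ vertices are at distance $n$ with probability
\begin{equation}\label{dist}
\frac{n+1}{k}\prod_{i=2}^{n}\Big(1-\frac ik\Big)\le\frac{n+1}{k}\,e^{-n(n-1)/2k}.
\end{equation}
In particular, the mean number of vertices at depth $n$ is at most $n+1$. By subadditivity of fractional powers, $\langle(\sum_{v\ne o,l}|m_v|)^{1/8}\rangle$ and $\langle|\Sigma|^{1/2}\rangle$ tend to zero as $x\to\infty$, uniformly in $k$. For large $x_0$, each $x\in I$ is thus good with probability at least $1/2$. The mean number of leaves is $k(1-1/k)^{k-2}\ge k/e$, and Step 1 follows.

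\emph{Step 2. Let $T'$ be $T$ with one more edge, closing an odd cycle. Almost surely $T'$ has no nonzero imaginary eigenvalue, and its zero eigenvalue has no larger multiplicity than that of $T$.} Almost surely, the multiplicity of zero is $k$ minus the largest number of vertices covered by disjoint edges and cycles. This proves the second assertion.

For the first, write $\det(z-A)=\mu(z)-\Pi\,\varphi(z)$. Here $\mu$ is the matching polynomial of $T'$ with weights $w_e$, $\Pi\ne0$ is the sum of the two oriented products around the cycle, and $\varphi$ is the characteristic polynomial of the forest outside the cycle. The polynomials $\mu$ and $\varphi$ are real and have opposite parities. So an imaginary eigenvalue is a root of both.

Regard the $w_e$ as variables, and divide $\mu$ by the highest possible power of $z$. We claim that the result $\tilde\mu$ is irreducible. It is a monomial at $w=0$, so every nonconstant factor involves some $w_e$. It has degree one in each $w_e$, so a factorization splits the edges into two nonempty classes. Since $T'$ is connected, two adjacent edges $e,e'$ lie in different classes. Setting the other weights to zero would write $z^k-z^{k-2}(w_e+w_{e'})$ as a function of $(z,w_e)$ times a function of $(z,w_{e'})$, which is impossible.

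Now $\tilde\mu$ depends on the weights of the cycle and $\varphi$ does not, so they are coprime. Their resultant in $z$ is a nonzero polynomial in the weights, and it is almost surely nonzero. This proves Step 2.

\emph{Step 3. The variance.} Let $Z$ count the eigenvalues on the imaginary axis, including zero. The counts in the two open half-planes have the same law and add up to $N-Z$, so $V_N\ge\frac14\Var Z$. Given their vertex sets, the components are independent. Hence
\begin{equation}\label{sumk}
\Var Z\ge\sum_k\Big\langle\sum_{|K|=k}\big(Z(K)-\bar Z_k\big)^2\Big\rangle,
\end{equation}
where $\bar Z_k$ is the mean of $Z$ for a component of size $k$. Let $N^{2/3}\le k\le2N^{2/3}$. By Stirling's formula, the mean number of tree components of size $k$ is
\[
\nu_k=\binom Nk k^{k-2}N^{1-k}\Big(1-\frac1N\Big)^{k(N-k)+\binom k2-k+1}\ge aNk^{-5/2}.
\]

Form $T'$ by joining a uniform pair of distinct vertices of $T$, with fresh Gaussian couplings. Given $T$, the pair is at even distance with probability at least $1/3$. By \eqref{dist} and Steps 1 and 2, there is a constant $M$ such that the following holds with probability at least $a$: the new edge closes an odd cycle of length $\ell\le M\sqrt k$, and $Z(T)-Z(T')\ge ak$.

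A given connected graph with a single cycle, of length $\ell$, equals $T'$ with probability $\ell k^{2-k}/\binom k2$. The mean number of components equal to it, after relabeling in increasing order, is $\nu_kk^{2-k}/(N-1)$. For $\ell\le M\sqrt k$, the second quantity is at least $\nu_k/4M$ times the first.

The $k$th term of \eqref{sumk} is therefore at least $a\nu_k$ times the average of $(Z(T)-\bar Z_k)^2+(Z(T')-\bar Z_k)^2$ over the event above. This is at least $a\nu_kk^2\ge aN^{2/3}$. Summing over $k$ gives $\Var Z\ge aN^{4/3}$. $\square$

\end{document}
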